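# Inferring a Cause from a Probability Table in the Presence of Latent Variables Is ∀ℝ-Complete for Five Measured Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Spirtes (1991) proposed to infer from a distribution whatever is true of all the acyclic causal graphs, latent variables included, that could faithfully have produced it. His algorithms use only the conditional independence relations of the distribution. We determine the cost of using the whole distribution, given as a table over a fixed number of measured variables with arbitrary finite ranges.

Assume faithfulness among the measured variables and no selection bias. With at most four measured variables, the independence relations settle whether a table establishes that A causes B. With five or more, the question is complete for the universal theory of the reals, and hence coNP-hard. Unconditionally, an exact criterion made of polynomial equations and inequalities can require degree exponential in a power of the size of the table.

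With six variables, suppose it is promised that the table is strictly positive and establishes, with an inverse polynomial margin, either that A causes B or that B causes A. Polynomially many observations then determine the direction, but no polynomial time algorithm finds it unless NP = RP. The lower bounds also hold when faithfulness is required of the latent variables.

## 1. Introduction

The goal set in Section 2 of Spirtes (1991) is to find what is common to all the graphs that could faithfully have generated a measured distribution. The Fast Causal Inference Algorithm and the two preservation theorems of that paper pursue a more modest goal: they find features common to all graphs with the right d-separation relations. Zhang (2008) proved that an extension of the algorithm finds every edge orientation that those relations determine.

Graphs with the same d-separation relations can generate different distributions, however. A probability table may therefore exclude graphs that its independence relations allow. One might hope to reach the original goal by adding tests of other constraints to the algorithm.

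We will show how far this hope can be realized. With four measured variables, further tests decide no further question of the form "does A cause B?" (Theorem 1). With five they do, but a complete method must solve a ∀ℝ-complete problem (Theorem 2) and cannot be built from polynomial constraints of low degree (Theorem 3). With six, a causal direction can be identifiable, and learnable from a sample of polynomial size, while finding it is NP-hard (Theorem 4).

These are worst-case results in which the variables have many values. The difficulty does not come from searching among graphs or among conditioning sets, since the number of each is essentially constant. All proofs are in the Appendix.

## 2. Graphs and Tables

All graphs are directed and acyclic, and all variables take finitely many values. **O** is the set of measured variables, and every other vertex is latent. No bound is placed on the number of latent variables or on the sizes of their ranges. A **table** lists the probabilities of the N joint values of **O**. As input to an algorithm, its entries are rational numbers written in binary.

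A graph G **generates** P if P is the marginal of a distribution satisfying the Markov condition for G. It **explains** P if, in addition, its d-separation relations over **O** are exactly the conditional independence relations of P. It **faithfully explains** P if P is the marginal of a distribution that is faithful to all of G, latent variables included. Two graphs are **equivalent** if they have the same d-separation relations over **O**.

P **establishes that A causes B** if A is an ancestor of B in every explanation of P. It **establishes that B does not cause A** if B is an ancestor of A in no explanation of P.

Spirtes quantifies over faithful explanations only. Our lower bounds hold on either reading, because the explanations we construct for them are faithful, while the arguments that exclude graphs apply to all explanations. Theorem 1 and the upper bound in Theorem 2 use the definitions as just given.

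∃ℝ is the class of problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP. ∀ℝ is the class of complements of these problems.

We use three known facts.

**Fact 1** (Lauritzen et al. 1990). **Z** d-separates A and B if and only if it separates them in the moral graph of the ancestors of {A,B} ∪ **Z**.

**Fact 2** (Meek 1995). For a graph over binary variables, the conditional probabilities that yield unfaithful distributions lie in the zero set of a nonzero polynomial.

**Fact 3** (Evans 2016). Every graph has a **root form**, in which latent variables have no parents, have at least two children, and have distinct sets of children. The root form generates the same distributions, and has the same d-separation and ancestor relations over **O**.

## 3. Four Measured Variables

**Theorem 1:** Let P be a distribution over at most four variables, and let G explain P. Then P establishes that A causes B if and only if A is an ancestor of B in every graph equivalent to G. It establishes that B does not cause A if and only if B is an ancestor of A in no such graph. For tables that have an explanation, both questions can be decided in polynomial time.

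## 4. Two Chains

Let m be 3 or 4, and let **O** = {X, Y, V₁, …, Vₘ}. We also write C, A, B, D for V₁, V₂, V₃, V₄. The **forward chain** has latent variables Lᵢ and Mᵢ, and the following edges:

1. V₁ → V₂ → … → Vₘ;
2. X ← Lᵢ → Vᵢ and Y ← Mᵢ → Vᵢ, for each i;
3. L₁ → V₂.

The **reverse chain** is its mirror image, obtained by replacing each index i with m + 1 − i.

```
    +-------+---> X <---+-------+
    |       |           |       |
    L1--+   L2          L3      L4
    |    \  |           |       |
    v     v v           v       v
    C ----> A --------> B ----> D
    ^       ^           ^       ^
    |       |           |       |
    M1      M2          M3      M4
    |       |           |       |
    +-------+---> Y <---+-------+
```

**Figure 1: The forward chain for m = 4**

In both graphs X and Y are d-separated by the empty set only, and neither can be separated from any Vᵢ. Two variables Vᵢ and Vⱼ are d-separated exactly by the sets that omit X and Y and contain a variable between them on the chain. So the two graphs are equivalent, and independence relations cannot tell whether A causes B or B causes A.

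The idea of the lower bounds is as follows. Let C display a random edge of an undirected graph, and let X display that edge together with distinct colors for its endpoints. Let Y pose a question about the color of a random vertex, and let A give an answer that never contradicts X.

If A shares a latent cause with both X and C, this is easy to arrange. But suppose A does not cause B. Since A separates C from B, it must then screen C off from all the causes of A. The answers have to be prepared without knowledge of the edge, and this requires a proper coloring. So the table establishes that A causes B just when no coloring exists.

The proofs must also make the table computable without knowing a solution, and must make the explanations faithful.

## 5. Lower Bound Theorems

**Theorem 2:** For each fixed n ≥ 5, deciding whether a table over n variables establishes that A causes B is ∀ℝ-complete. So is deciding whether it establishes that B does not cause A. Hardness holds for tables that all have the same independence relations and are all faithfully explained by one fixed graph.

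Conditional independence is expressed by quadratic equations in the entries of a table. The next result needs no assumption from complexity theory.

**Theorem 3:** There is a constant c > 0 such that, for infinitely many N, there are ranges for five variables, with N joint values, for which the following holds. Suppose a finite Boolean combination of polynomial equations and inequalities in the N probabilities decides, for every faithfully explained distribution, whether it establishes that A causes B. Then one of the polynomials has degree at least 2^(N^c).

Theorem 2 concerns recognizing whether a cause is established, and its proof uses exact zeros. The last theorem depends on neither feature. Say that P establishes a claim **with margin η** if the claim is established by every distribution that has the same independence relations as P and is within total variation distance η of P.

Let 𝒫 be the set of strictly positive tables over six variables that

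1. have the independence relations of Figure 1,
2. have a faithful explanation, and
3. establish with margin 1/N either that A causes B or that B causes A.

**Theorem 4:**

(i) There is a decision rule that, for every member of 𝒫, finds the direction with probability at least 9/10 from 100N³ independent observations.

(ii) If a polynomial time algorithm finds the direction from the exact table for every member of 𝒫, then P = NP.

(iii) If a randomized algorithm does so with probability at least 2/3, in time polynomial in the size of the table, from either the table or observations, then NP = RP.

## 6. Open Questions

Question 1: Fix any set of independence relations that some graph entails, and a pair A, B. Among explained tables with those relations, is the question whether a table establishes that A causes B always either constant or coNP-hard?

Question 2: What is the complexity of finding the direction when the margin is a fixed constant?

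Question 3: Does Theorem 4 hold with five variables?

## 7. Historical Note

Question 3 of Spirtes (1991) asks whether having the right independence relations guarantees a faithful explanation. Violations of Bell inequalities show that it does not (Wood and Spekkens 2015). Finkelstein et al. (2021) and Ansanelli, Wolfe and Spekkens (2025) use inequality constraints to distinguish equivalent graphs. Geiger and Meek (1999) proposed quantifier elimination for latent variable models, and Rosset, Gisin and Wolfe (2018) gave the bound on latent ranges that we use for membership in ∀ℝ.

The closest earlier lower bound known to us is Pitowsky's (1991) theorem that membership in correlation polytopes is NP-complete. That is a question about fitting a given model, and its hardness does not by itself carry over to causal inference. The usual Bell graph has four measured variables, so Theorem 1 applies to it. Our reductions must produce tables that always have an explanation, and must exclude every graph lacking a certain directed path.

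Other complexity results for causal discovery let the number of variables grow (Chickering, Heckerman and Meek 2004; Claassen, Mooij and Heskes 2013). Mossé, Ibeling and Icard (2021) prove ∃ℝ-completeness for the satisfiability of causal formulas. There the polynomial constraints are written in the input, whereas here the input is only a table.

We borrow several techniques. Certifying a random question by copying it into another variable is due to Fritz (2012). Permuting colors and splitting secrets into shares come from zero-knowledge proofs (Goldreich, Micali and Wigderson 1991; Dwork et al. 1992). Lemma 4 is in the spirit of Evans's (2018) analysis near the uniform distribution. The use of self-reduction against a promise problem goes back to Even, Selman and Yacobi (1984).

# Appendix

We often write each variable as a function of its parents and its own **noise term**. The noise terms are independent and take finitely many values.

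## A.1 Four Measured Variables

In this section the given graphs are in root form. Two measured variables are **adjacent** if no set of other measured variables d-separates them.

An **inducing path** is a path on which every measured interior vertex is a collider, and every collider is an ancestor of an endpoint. Two variables are adjacent if and only if an inducing path joins them. If such a path is out of one endpoint, that endpoint is an ancestor of the other (Spirtes 1991, Appendix, Theorem 1 and Lemma 4).

**Lemma 1:** Suppose a graph without latent variables explains P, and H is equivalent to it. Then P has an explanation whose ancestor relation on **O** contains that of H, and an explanation whose ancestor relation on **O** is contained in that of H.

Proof. Zhang and Spirtes (2005) show that every directed maximal ancestral graph has an equivalent one that keeps all its directed edges, and whose bidirected edges occur in every equivalent maximal ancestral graph. Apply this to the maximal ancestral graph of H. No bidirected edge can remain, so we obtain an equivalent graph G₀, without latent variables, that contains every edge of H between measured variables. G₀ is the first explanation.

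Order **O** consistently with G₀, and let pa(w) denote the parents of w in G₀. Let S(w) consist of w and the variables joined to it by a sequence of predecessors of w in which consecutive variables share a latent parent in H.

By the ordered Markov property (Richardson 2003; compare Lemma 13 of Spirtes 1991), the smallest set of predecessors that d-separates w from its other predecessors in H consists of S(w) \ {w} and the measured H-parents of S(w). By equivalence, this set is pa(w). If u ∈ S(w), then S(u) ⊆ S(w), and hence pa(u) ⊆ pa(w).

Write P as a system of functions on G₀ with noise terms εᵤ. Form a graph H′ in which εᵤ is a latent parent of w when u ∈ S(w), and in which p → w when p ∈ pa(w) \ S(w). From its parents in H′, w can compute all the members of S(w) in order, ending with itself. So H′ generates P.

If two variables no later than w share a latent parent εᵤ in H′, both are joined to u in H by sequences of the kind just described. So the analogue of S(w) for H′ is contained in S(w), and its measured H′-parents lie in pa(w). Therefore pa(w) d-separates w from its other predecessors in H′. These relations imply all the d-separations of G₀. H′ has no others over **O**, because it generates P. Thus H′ explains P.

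Finally, let p → w be an edge of H′ between measured variables. Some inducing path joins p and w in H, and its measured vertices are no later than w. It is not out of w. If it were into both endpoints, its consecutive measured vertices would share latent parents, putting p in S(w). So it is out of p, and p is an ancestor of w in H. Q.E.D.

**Lemma 2:** Suppose |**O**| ≤ 4 and G is equivalent to no graph without latent variables. Then all graphs equivalent to G generate the same distributions.

Proof. We use the classification of Evans (2023, Propositions 4.1 and B.1 and the proof of Proposition 4.2). It shows that |**O**| = 4, and that the variables can be named a, b, c, d so that every equivalent graph has the following properties. Consecutive variables are adjacent, and a and c are not. The variable b is an ancestor of neither a nor c, and c is an ancestor of neither b nor d. Moreover, either

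(I) b and d are not adjacent, or

(II) b and d are adjacent, a and d are not, b is an ancestor of d, and d is not an ancestor of c.

Call an edge or a shared latent parent a **link**. Links join only adjacent variables. We use the following rule.

(R) Suppose u has no parent except possibly a latent L whose only other child is w. Then u → w alone, u ← L → w alone, and the two together generate the same distributions.

Indeed, w can draw L from its conditional distribution given u. Conversely, L can be a copy of u.

*Case I.* The adjacencies form a path or a four-cycle, so every latent variable has exactly two children. Call a variable a collider if links from both its neighbors point into it. A collider has no children, since otherwise an inducing path would join its neighbors. Hence no inducing path has a measured interior vertex, and every adjacent pair is linked.

Since all triples are unshielded, the d-separations determine which variables are colliders. Both b and c are colliders, and two adjacent colliders can be linked only by a latent parent. If all the neighbors of a non-collider are colliders, (R) replaces its links by edges out of it.

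The remaining possibility is that a and d are adjacent non-colliders. If they share a latent parent, they have no parents besides it and each other, and their links can be replaced by a → d. Otherwise, say a → d. Then d → c is the only link between d and c, and (R) makes a → b the only link between a and b. The edge between a and d can now be reversed freely.

So every equivalent graph reduces to the same graph, without changing the distributions it generates.

*Case II.* The only possible edges between measured variables are a → b and b → d, and the second is present. The only neighbor of a is b, so some link from a points into b. No latent variable is a parent of both b and d, since a would then be adjacent to d.

It follows that every latent variable has two children, and that no inducing path has a measured interior vertex. So b and c share a latent parent, as do c and d. Only the links between a and b can vary, and (R) applies to them. Q.E.D.

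**Proof of Theorem 1.** Every explanation of P is equivalent to G. Conversely, by Lemmas 1 and 2, if a given ancestor relation holds in some equivalent graph then it holds in some explanation, and likewise if it fails. The independence relations can be computed from the table in polynomial time, and there are only finitely many root forms to inspect. Q.E.D.

## A.2 The Two Chains

A **split representation for (C,A)** consists of six independent variables Γ_X, Δ_X, Θ_X, Γ_Y, Δ_Y, Θ_Y such that

- A = f(Γ_X, Γ_Y) and C = g(A, Δ_X, Δ_Y), for some functions f and g;
- X is a function of (Γ_X, Δ_X, Θ_X);
- Y is a function of (Γ_Y, Δ_Y, Θ_Y).

**Lemma 3:** Suppose G generates P and is equivalent to the forward chain. If A is not an ancestor of B in G, then P has a split representation for (C,A). When m = 4, if B is not an ancestor of A, then P has one for (D,B).

Proof. Delete A from the moral graph of the ancestors of {C,A,B}. By Fact 1, C and B lie in different components. The proper ancestors of A lie in a single component, because the parents of A are joined to each other.

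A and B are d-connected given the empty set, so they have a common ancestor. Since A is not an ancestor of B, this is a proper ancestor of A with a directed path to B that avoids A. So all the proper ancestors of A lie in the component of B.

Let Γ be the noise terms of the ancestors of A, including A itself. Let Δ be those of the component of C, and let Θ be the rest. A is a function of Γ. Every parent of a vertex in the component of C is either in that component or equal to A, so C is a function of A and Δ.

Divide each of the three sets of noise terms into those belonging to ancestors of X (subscript X) and the others (subscript Y). X and Y are d-separated by the empty set, so they have no common ancestor. This gives the representation. The second claim is symmetric. Q.E.D.

**Lemma 4:** Let the measured variables take the values ±1. Suppose that X and Y are independent, that V = (V₁, …, Vₘ) is a Markov chain, and that P is sufficiently close to uniform. Then both chains generate P.

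Proof. Write

P(x,y,v) = [p(v) + x f(v) + y g(v) + xy h(v)] / 4.

The functions f, g and h are small, and independence gives Σh = (Σf)(Σg).

Let S and T range over the nonempty subsets of {1, …, m}. A **mode** is such a subset or one of two further symbols, "left" and "right". Let Lᵢ consist of a uniform mode and a fair sign λᵢ. Let Mᵢ consist of a uniform mode and a fair sign μᵢ.

If the modes of Lᵢ and Mᵢ agree, set Vᵢ equal to λᵢ in mode "left", to μᵢ in mode "right", and to λᵢμᵢ in any other mode. If they disagree, draw Vᵢ given its parent on the chain, if it has one, with probabilities chosen to make the overall transition probabilities those of P. This is possible near the uniform distribution, in either direction along the chain. Then V has distribution p.

For a function F of the latent variables, put ⟨F⟩(v) = E[F · 1{V = v}]. Write λ_S for the product of the λᵢ with i ∈ S, and define μ_S and v_S similarly. Let

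- α_S = λ_S · 1{every Lᵢ has mode "left"};
- β_S = μ_S · 1{every Mᵢ has mode "right"};
- α′_S = λ_S · 1{every Lᵢ has mode S};
- β′_S = μ_S · 1{every Mᵢ has mode S}.

These functions have the following properties.

1. When P is uniform, ⟨1⟩ is constant and ⟨α_S⟩ is a positive multiple of v_S. So these functions form a basis. By continuity they remain a basis, with bounded inverse, for P near uniform. The same holds with β_S in place of α_S.
2. ⟨α′_S⟩ = ⟨β′_S⟩ = 0. To see this, reverse both λᵢ and μᵢ for one i ∈ S. Where the function is nonzero, this changes its sign and leaves V alone.
3. ⟨α′_S β_T⟩ = 0 for all T, and ⟨α′_S β′_T⟩ = 0 for T ≠ S. In these cases no modes agree, so V does not depend on the signs.
4. ⟨α′_S β′_S⟩ = κ v_S, for a constant κ > 0 that does not depend on P.

By property 1, choose a small combination α₀ of 1 and the α_S with ⟨α₀⟩ = f. Choose β₀ likewise with ⟨β₀⟩ = g. Put β = β₀ + ½ Σ β′_S, so that ⟨β⟩ = g.

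The function h − ⟨α₀β⟩ is small. Since α₀ and β are independent, its sum is Σh − (Σf)(Σg) = 0. It is therefore a small combination of the v_S. By properties 2–4, ⟨α′_S β⟩ = κ v_S / 2. Hence there are small coefficients c_S for which α = α₀ + Σ c_S α′_S satisfies ⟨α⟩ = f and ⟨αβ⟩ = h.

The β′_S have disjoint supports, so |α| ≤ 1 and |β| ≤ 1. Draw X with conditional mean α and Y with conditional mean β. The resulting distribution is P. Q.E.D.

The **product** P ⊗ Q is obtained by drawing independently from P and Q and giving each variable the pair of its two values. A variable not mentioned in Q is taken to be constant there.

**Lemma 5:** For each m ∈ {3,4} there is a strictly positive rational table P₀ with the following property. If either chain generates Q, then that chain faithfully explains P₀ ⊗ Q.

Proof. A product of two distributions that satisfy the Markov condition for a graph satisfies it too. The product is faithful if either factor is, because conditional mutual information adds over the factors.

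By Fact 2, the forward chain has a faithful distribution over binary variables whose conditional probabilities are rational and arbitrarily close to ½. Let P₁ be its marginal over **O**, let P₂ be the mirror image of P₁, and put P₀ = P₁ ⊗ P₂. By Lemma 4, each chain generates both factors, and it faithfully explains one of them. Q.E.D.

Let Q be a distribution over X, Y, C, A. We consider two ways of generating it with no edges between measured variables.

- A **joint realization** uses three independent latent variables, with children {X,C,A}, {Y,C} and {Y,A}.
- A **separate realization** uses four, with children {X,C}, {X,A}, {Y,C} and {Y,A}.

The forward chain generates any Q that has a joint realization. Both chains generate any Q that has a separate realization.

## A.3 Covering Problems

A **covering problem** consists of two disjoint sets of Boolean variables, called left and right, and conjunctions of literals K₁, …, K_t with nonnegative weights summing to 1. A **solution** is a joint distribution of a left assignment, a right assignment and an index J such that

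1. the two assignments are independent,
2. J is distributed according to the weights, and
3. the assignments always satisfy K_J.

A **reciprocal system** has real unknowns, each restricted to a given closed subinterval of [½, 3], and equations of the forms x + y = z and 1/x + 1/y = 1/z.

Abrahamsen, Adamaszek and Miltzow (2022) prove that solvability in [½, 2] of equations x = 1, x + y = z and xy = 1 is ∃ℝ-complete. For positive numbers,

xy = 1 if and only if 1/(1+x) + 1/(1+y) = 1.  (1)

Introducing unknowns for 1, 1 + x and 1 + y shows that solvability of reciprocal systems is ∃ℝ-hard.

**Lemma 6:** A reciprocal system can be converted in polynomial time into a covering problem that has a solution if and only if the system does. The conjunctions have logarithmic length. They do not depend on the endpoints of the intervals, and the weights are affine functions of those endpoints.

Proof. On each side, some Boolean variables spell out in binary one of T **types**, where T is a power of two large enough for the types listed below. Each side has three more bits b₁, b₂, b₃, which define the events

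E₁ = {b₁ ≠ b₂}, E₂ = {b₂ ≠ b₃}, E₃ = {b₁ ≠ b₃}.

E₃ is the symmetric difference of E₁ and E₂.

Every conjunction specifies both types, and the conjunctions for each pair of types (i,j) have total weight 1/T². So in any solution the types are uniform. Given (i,j), the left and right bits are independent, and their distributions depend only on i and only on j respectively. All probabilities of events below are conditional on the type.

Each pair of types receives either the single statement "true" or one of the following tests. In the product test, E is a left event and E′ is a right event.

| Test | Statements and relative weights | Consequence |
|---|---|---|
| Interval | E: l; not E: 1 − u; true: u − l | l ≤ Pr(E) ≤ u |
| Sum | not E₁: ½; not E₂: ½ | Pr(E₃) = Pr(E₁) + Pr(E₂) |
| Product | E and E′: 1/64; not E: 63/128; not E′: 63/128 | Pr(E) Pr(E′) = 1/64 |

Each consequence holds because the selected statement must be true. For example, the sum test forces E₁ and E₂ to be disjoint.

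A statement mentions at most one event on each side. Split it into one, two or four conjunctions of equal weight, by specifying the two bits that define each event mentioned.

The types and tests are assigned as follows.

1. Each unknown x has three **home** types on each side. Every left home and right home of x receive a product test on their events E₁.
2. Each equation x₁ + x₂ = x₃ has a left type. For k = 1, 2, 3, its event E_k receives a product test against E₁ of the k-th right home of x_k.
3. Each equation 1/x₁ + 1/x₂ = 1/x₃ has a right type, tested in the same way against the left homes.
4. Each side has a spare type. Each equation type, paired with the opposite spare, receives a sum test.
5. The first left home of x, paired with the right spare, receives an interval test on E₁. The endpoints are those for x, divided by 8.

No pair of types receives two tests.

Suppose the covering problem has a solution. Define x to be 8 Pr(E₁) at its first left home. The product tests give probability x/8 to every left event associated with x, and probability 1/(8x) to every right event associated with x. The sum and interval tests then say that these numbers solve the system.

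Conversely, suppose the system has a solution. Give the associated events the probabilities x/8 and 1/(8x), all of which are below ½. Make E₁ and E₂ disjoint for every type, and make b₂ a fair bit independent of them. Choose the two sides independently, with uniform types.

It remains to select true statements with the required weights. This is immediate for an interval test. In a sum test, each statement is the only true one with probability at most ½, and the remaining probability can be divided as needed. In a product test, select the first statement whenever it holds. Each of the other two is the only true one with probability at most ½ − 1/64 < 63/128, and again the remainder can be divided as needed.

These selections depend only on the events and not on the bits b₂. So the conjunctions belonging to a statement occur equally often. Q.E.D.

We now turn a covering problem into a distribution Q. Each Boolean variable has two **shares**, which are bits whose sum modulo 2 is its value. A **question** names one share. There is also a blank left question.

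- X consists of an index J, drawn according to the weights, and both shares of each variable in K_J. These shares are uniform subject to making K_J true. We say that X **announces** them.
- Y consists of a uniform left question q and a uniform right question r, independent of each other and of X.
- A consists of q and an answer. The answer is the announced share if there is one, and a fresh fair bit otherwise. The blank question gets no answer.
- C consists of r and an answer obtained in the same way.

For the problems of Lemma 6, the table of Q can be computed in polynomial time, and it is affine in the weights.

**Lemma 7:** Q always has a joint realization. If the covering problem has a solution, then Q has a separate realization.

Proof. In both cases the latent parent of Y and A draws q, and the latent parent of Y and C draws r.

For the joint realization, the third latent variable draws the value of X, together with fair bits for all the unannounced shares.

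For the separate realization, the latent parent of X and A draws the left assignment of the solution and splits it into random shares. The latent parent of X and C does the same on the right. X draws J from its conditional distribution given the two assignments, and announces the relevant shares. A and C answer from the shares.

Given the assignments and J, the pairs of shares are independent, and each is uniform subject to its sum. So the announced shares have the required distribution, and a single unannounced share on each side is a fresh fair bit. Q.E.D.

**Lemma 8:** If P₀ ⊗ Q has a split representation for (C,A), then the covering problem has a solution.

Proof. Discard values of probability zero from the six independent variables. Every combination of the remaining values then has positive probability. So in every combination, the questions displayed by A and C agree with Y, and their answers agree with the shares announced by X.

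Fix a value a₀ of the whole variable A that has positive probability and displays the blank question.

For each nonblank left question q, choose a combination in which A displays q, and let γ_q be its value of Γ_Y. Changing Γ_X does not change Y, so f(Γ_X, γ_q) displays q for every value of Γ_X. Call its answer σ(q). Thus σ is a function of Γ_X.

For each right question r, choose a combination in which A = a₀ and C displays r. Such a combination exists because the right question is independent of A. Let δ_r be its value of Δ_Y. Changing Δ_X changes neither A nor Y, so g(a₀, Δ_X, δ_r) displays r for every value of Δ_X. Call its answer τ(r). Thus τ is a function of Δ_X.

Now condition on A = a₀. This event depends only on Γ_X and Γ_Y, so σ and τ remain independent. J keeps its distribution, because it is independent of the questions and of the factor P₀, and a₀ contains no answer.

Consider any combination with A = a₀. Replacing Γ_Y by γ_q leaves X unchanged and makes A answer σ(q). Replacing Δ_Y by δ_r instead leaves X and A unchanged and makes C answer τ(r). Hence every announced share agrees with σ or τ. Adding the shares in pairs gives independent left and right assignments that satisfy K_J. Q.E.D.

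**Proof of Theorem 2.** Take m = 3. Given a reciprocal system, form Q and the table P = P₀ ⊗ Q. By Lemmas 5 and 7, the forward chain faithfully explains P.

If the system is solvable, the reverse chain also faithfully explains P, by Lemmas 5, 6 and 7. It contains B → A, so neither claim is established.

If the system is unsolvable, then by Lemmas 3, 6 and 8, A is an ancestor of B in every explanation. By acyclicity, both claims are established. This proves hardness for n = 5.

For larger n, add independent fair bits. The two chains extend by isolated vertices, and any explanation of the larger table also explains its five-variable marginal.

For membership, fix n. By Fact 3 only a constant number of root forms need be considered. We can select in polynomial time those that have the right d-separations and violate the claim.

If such a graph generates P, then P is a convex combination of the distributions obtained by fixing the value of one latent variable. By Carathéodory's theorem, N values suffice for that variable. Apply this to each latent variable in turn. Since n is fixed, the assertion that one of the selected graphs generates P is then an existential sentence of polynomial size in the conditional probabilities. Q.E.D.

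**Proof of Theorem 3.** Let R(x) = (x + 1/x)/2, and let R_k be its k-th iterate. For s, t ∈ (1,2), consider the conditions x₀ = s, x_k = t, and

xᵢyᵢ = 1, xᵢ + yᵢ = zᵢ, xᵢ₊₁ + xᵢ₊₁ = zᵢ  (0 ≤ i < k).

By (1), these can be written as a reciprocal system of size O(k), in which s and t occur only as endpoints of intervals. All the intermediate values lie in [½, 3], so the system is solvable exactly when t = R_k(s).

The preceding lemmas apply equally to real weights. They give faithfully explained distributions P(s,t), affine in (s,t), on ranges that do not depend on s and t. Here N grows with k and is bounded by a polynomial in k. P(s,t) establishes that A causes B exactly when t ≠ R_k(s).

Substitute P(s,t) into the polynomials of the proposed criterion, and disregard those that become identically zero. Suppose each of the others vanished at only finitely many points of the curve t = R_k(s). Then all the signs would be constant near some point of the curve, and the criterion could not distinguish that point from its neighbors off the curve. So some nonzero polynomial vanishes at infinitely many points of the curve.

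Degrees of rational functions multiply under composition. Hence R_k = u/v, for coprime polynomials u and v whose larger degree is 2^k. The polynomial t·v(s) − u(s) is irreducible, so by Bézout's theorem it divides the polynomial just found. That polynomial therefore has degree at least 2^k, and an affine substitution cannot raise degree. Finally, k ≥ N^c for a suitable c > 0 and all large k. Q.E.D.

## A.4 Colorings

Let Ω be an undirected graph with w vertices and e ≥ 1 edges. Each vertex has two shares in ℤ/3, whose sum is its color. Define a distribution Q(Ω) as follows.

- X is a uniform edge, together with the four shares of its endpoints. These shares are uniform subject to the two colors being different.
- C is the same edge.
- Y is an independent uniform question, naming one of the 2w shares.
- A is that share if X announces it, and a fresh uniform member of ℤ/3 otherwise.

The four ranges have sizes 54e, e, 2w and 3.

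Q(Ω) has a joint realization, as in Lemma 7. If Ω is 3-colorable, it also has a separate realization. The latent parent of X and A permutes the colors of a proper coloring at random and splits them into random shares. The latent parent of X and C draws the edge, and that of Y and A draws the question.

**Lemma 9:** Suppose Ω is not 3-colorable, and let P be the product of Q(Ω) with any distribution. If P′ has a split representation for (C,A), then the total variation distance η between P and P′ is at least 1/(e(4w+2)).

Proof. We may assume that η ≤ 1/(4w). Each question then has probability at least 1/(4w) under P′.

For each question q, draw Γ^q from the conditional distribution of Γ_Y given that Y asks q, independently of everything else. Let σ(q) be the answer in f(Γ_X, Γ^q). Since (Γ_X, X) is independent of (Γ_Y, Y), the pair (X, σ(q)) has the distribution that X and the answer have under P′ given question q.

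Under P the answer never contradicts X, so under P′ it does so with probability at most η. Summing over the questions, σ contradicts some announced share with probability at most 4wη.

The shares σ define a coloring. Let j* be its first monochromatic edge. If X displays j*, then σ contradicts X. The edges displayed by X and C differ with probability at most η. Hence

Pr(C displays j*) ≤ (4w + 1)η.

On the other hand, given the whole variable A, C is a function of Δ_X and Δ_Y, and so is conditionally independent of j*. For each value a of A, let j_a minimize P′(A = a, C displays j) over the edges j. Then

Pr(C displays j*) ≥ Σ_a P′(A = a, C displays j_a) ≥ 1/e − η.

The last step holds because the sum is the probability of a single event, and under P the edge is uniform and independent of A. The two bounds give the result. Q.E.D.

**Proof of Theorem 4.** (i) With s observations, the expected total variation distance between the empirical table and the true one is at most ½√(N/s). For s = 100N³, Markov's inequality shows that this distance is at most 1/(2N) with probability at least 9/10.

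Choose any member of 𝒫 that has the same ranges and lies within 1/(2N) of the empirical table, and report its direction. On the event just described, such a member exists and is within 1/N of the true table. By the margin, the two directions agree.

(ii) Take m = 4, and let Ω₁ and Ω₂ be undirected graphs, each with at least one edge. Form the product of three distributions:

- P₀;
- Q(Ω₁), on X, Y, C, A;
- Q(Ω₂), on X, Y, D, B, with D in the role of C and B in the role of A.

Let N be the number of joint values. Independently replace each of the eight components coming from the last two factors by a uniform value, with probability 1/(8N). The resulting table P is strictly positive, can be computed in polynomial time, and is within 1/N of the product. The replacements preserve joint and separate realizations, since no measured variable has a child in either kind.

Suppose Ω₂ is 3-colorable and Ω₁ is not. Then the forward chain faithfully explains P, by Lemma 5. Any distribution within 1/N of P is within 2/N of the product. If Ω₁ has w vertices and e edges, then N ≥ 324e²w, and so 2/N < 1/(e(4w+2)). By Lemmas 3 and 9, P establishes with margin 1/N that A causes B. In particular, P ∈ 𝒫.

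Symmetrically, if only Ω₁ is 3-colorable, then P ∈ 𝒫 and P establishes that B causes A.

Now suppose that an algorithm as in (ii) exists. On other inputs, stop it at its time bound and take an arbitrary answer. Given a Boolean formula, choose one of its variables, and convert the two restrictions of the formula into graphs Ω₁ and Ω₂ by the standard reduction from satisfiability to 3-colorability. Run the algorithm on the resulting table. Keep the second restriction if the answer is that A causes B, and keep the first otherwise.

If exactly one restriction is satisfiable, it is the one kept. If both are, either will do. So by repeating this step for each variable, we obtain a satisfying assignment whenever one exists. Checking the final assignment decides satisfiability, and P = NP.

(iii) Observations can be simulated from the table in polynomial time, with exponentially small error. By repetition and majority vote, the total probability of error over all the steps in (ii) can be made less than 1/3. The final check never accepts an unsatisfiable formula, so NP = RP. Q.E.D.
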